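# A Rescaling Algorithm for Convex Optimization with Nearly Linear Cost in the Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling algorithms, cutting plane methods, and interior point methods solve a convex program to $k$ bits in a number of iterations proportional to $k$. Each iteration handles numbers with about $k$ bits, so the resulting bounds in the bit model are at least quadratic in $k$.

We give a deterministic rescaling algorithm that takes $k(\log k)^{\mathcal O(1)}$ bit operations times a polynomial in the dimensions. It applies to every convex set that is defined by polynomials of bounded degree and has a known interior ball. It also applies to smooth convex constraints of finite type given only by function values, and to exponential, power, and quantum relative entropy constraints. The algorithm combines the rescaling of the ambient space used by Peña and Soheili [*Math. Program.* 155 (2016), 497–510] with the recursion of the fast Euclidean algorithm. It needs no barrier, no symmetry of the feasible set, and no nondegeneracy of the optimum.

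## 1 Introduction

Rescaling, as developed by Betke [2] and by Dunagan and Vempala [8], speeds up a slow iterative method by running it briefly and then changing coordinates. Belloni, Freund, and Vempala [1] extended the idea to general cones. Peña and Soheili [22] showed that a separation oracle suffices: their deterministic algorithm finds a point in any convex cone of width $\tau$ in $\mathbb R^m$ with $\mathcal O(m^5\log(1/\tau))$ perceptron updates. We consider the closely related problem

$$\inf\{\langle c,x\rangle : x\in C\}, \tag{1}$$

where $C\subseteq\mathbb R^m$ is convex. A single parameter $k$ measures the precision. The data have $k$ bits, $C$ lies in a ball of radius $2^k$ and is strictly feasible with margin $2^{-k}$, and we seek a point of $C$ whose value is within $2^{-k}$ of the infimum. The margin plays the role of the width $\tau$.

Much work has gone into the dependence on the dimension, both for rescaling algorithms [6] and for cutting plane methods [15]. All of these methods take order $k$ iterations on numbers with order $k$ bits. So do interior point methods, whose bit complexity is analyzed in [7, 12]. Strongly polynomial algorithms have recently been announced for linear programming (see [25]), but they do not address curved constraints. Newton's method with precision doubling [4] has nearly linear cost, but only once it is close to a nondegenerate solution.

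We show that the quadratic dependence can be avoided for broad classes of convex sets. The following problems can be solved with $k(\log k)^{\mathcal O(1)}$ bit operations times a polynomial in the dimensions.

1. **Convex semialgebraic programs** of bounded degree with a known interior ball (Theorem 1). Only the set has to be convex, not the polynomials that define it. Such sets need not have any semidefinite representation [23].
2. **Programs with smooth convex constraints of finite type**, accessed only through function values that can be computed in nearly linear time (Theorem 3). Without the type condition, $\Omega(k^2)$ bit operations are necessary (Proposition 1). In particular, no such result holds for an arbitrary oracle.
3. **Programs with matrix logarithm and matrix power constraints** (Theorem 4). These include geometric programs, entropy maximization, $\ell_p$ regression, and quantum relative entropy programs.

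The last two kinds of constraints can be mixed with each other and with linear or concave polynomial matrix inequalities, and they need no starting point.

To our knowledge, no bound polynomial in the dimensions and subquadratic in $k$ was known for any of these three classes. For the third class the closest results are the barriers of Fawzi and Saunderson [10], which give order $k$ iterations, and the semidefinite approximations of Fawzi, Saunderson, and Parrilo [11]. The latter use order $\sqrt k$ quadrature nodes, so writing them down already takes order $k^{3/2}$ bits. Our polynomial in the dimensions has a large degree, which we do not optimize. We do not treat polynomials of unbounded degree given by arithmetic circuits.

Our basic step is a variant of Huard's method of centers [14]. It cuts the set with the objective and changes coordinates so that the remaining part is round. Since the step uses only an approximate oracle, the next $t$ steps depend on the current set only up to an error exponentially small in $t$. We therefore compute them recursively from a short approximate description. This recursion was devised for the Euclidean algorithm by Lehmer [18], Knuth [16], and Schönhage [24], and was adapted to lattice reduction in [20].

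The main difficulty is to find the short descriptions. After many rescalings, a nonlinear constraint is a tiny difference of huge terms, and truncating its coefficients destroys it. Sections 3–5 show how to replace it with a different constraint that has short coefficients and almost the same values.

**Conventions.** We write $\mathbb B(x,r)$ for the closed Euclidean ball and $\mathbb B:=\mathbb B(0,1)$. Matrix norms are operator norms unless marked otherwise. The *length* of a list of rationals is the largest bit length of a numerator or denominator. The integer $n$ bounds $m\ge2$, the number of constraints, and all matrix sizes. The degree bound $D\geq 2$ is a constant.

We write $\mathcal O^*(b)$ for a quantity bounded by $b$ times a polynomial in $n$, $\log b$, and the recursion depth $d$. The polynomial may depend on $D$. The depth is always $\mathcal O(\log(nk))$, so

$$\mathcal O^*(k)=n^{\mathcal O(1)}\,k\,(\log k)^{\mathcal O(1)}.$$

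Time means bit operations. With fast integer arithmetic, exact linear algebra on data of length $\ell$ takes time $\mathcal O^*(\ell)$.

## 2 Semialgebraic case

We begin with a case in which short descriptions are obtained by truncation.

**Assumption 1**

(i) $C$ is convex. A given Boolean circuit of size at most $n$ decides whether $x\in C$ from the signs of $f_1(x),\dots,f_N(x)$, where the $f_i$ are nonzero polynomials of degree at most $D$.

(ii) A point $x^0$ with $\mathbb B(x^0,2^{-k})\subseteq C\subseteq\mathbb B(0,2^k)$ is given.

(iii) The data $c,x^0,f_1,\dots,f_N$ have length at most $k$.

We will arrange that the objective is the first coordinate and that $C$ is *centered*, meaning $\mathbb B\subseteq C$. Put

$$\rho:=6m^2,\qquad R:=m2^{m+2}\rho^m,\qquad C^-:=\{z\in C: z_1<0,\ \|z\|<R\}.$$

A *rescaling step* for a centered set $C$ is a map $\psi(z)=x+Bz$, with $B$ lower triangular with positive diagonal, such that

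$$\psi(\mathbb B)\subseteq C^-\subseteq\psi(\rho\mathbb B). \tag{2}$$

The set $\psi^{-1}(C)$ is again centered, and the objective is again the first coordinate, up to a shift and a positive factor. A *$t$-step rescaling* is a map $\psi_1\circ\cdots\circ\psi_t$ in which each $\psi_j$ is a rescaling step for $(\psi_1\circ\cdots\circ\psi_{j-1})^{-1}(C)$.

Call $z\mapsto x+Bz$ *$b$-short* if the matrix $\begin{bmatrix}1&0\\x&B\end{bmatrix}$ has entries in $2^{-b}\mathbb Z$, and both it and its inverse have norm at most $2^b$. The composition of a $b$-short map and a $b'$-short map is $(b+b')$-short.

For a polynomial $f$, let $\|f\|$ be the largest absolute value of a coefficient. A *description of $C$ of precision $a$* is a list of rational polynomials $\hat f_i$ of degree at most $D$ with $\|\hat f_i-f_i/\|f_i\|\|\le2^{-a}$. For an invertible affine map $\varphi$, we regard $\varphi^{-1}(C)$ as defined by the polynomials $f_i\circ\varphi$ and the same circuit.

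The algorithm uses two integers $p,\lambda=n^{\mathcal O(1)}$ and a routine ZOOM, all specified in the lemmas below.

**Recursive Rescaling Algorithm** $\mathrm{RESCALE}(\mathcal D,t)$

*Input:* a power of two $t$, and a description $\mathcal D$ of precision $\lambda pt$ of a centered set.

1. (Rounding Phase) If $t=1$, return the step of Lemma 2, answering its queries by Lemma 3.
2. (First half) $\mathcal D_1:=\mathrm{ZOOM}(\mathcal D,\mathrm{id},pt/2)$; $\ \varphi_1:=\mathrm{RESCALE}(\mathcal D_1,t/2)$.
3. (Second half) $\mathcal D_2:=\mathrm{ZOOM}(\mathcal D,\varphi_1,pt/2)$; $\ \varphi_2:=\mathrm{RESCALE}(\mathcal D_2,t/2)$.
4. Return $\varphi_1\circ\varphi_2$.

**Theorem 1** *Under Assumption 1, a rational point $x\in C$ whose value is within $2^{-k}$ of the infimum (1) can be computed deterministically in time $\mathcal O^*(k)$.*

The proof rests on four lemmas. The first bounds the number of steps, and the second computes one step from an approximate oracle. These two hold for all convex sets. The third implements the oracle from a description, and the fourth passes a description down the recursion.

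**Lemma 1** *Let $C\subseteq\mathbb B(0,2^K)$ be convex and centered, and let $\varphi$ be a $t$-step rescaling with $t\ge64m^4K$. Then $\varphi(0)\in C$ and $\varphi(0)_1\le\inf_{z\in C}z_1+2^{-K}$.*

**Proof:** Consider a step $\psi(z)=x+Bz$ in the current coordinates. Let $\gamma:=-\inf_Cz_1$ and $\gamma':=\gamma+x_1$ be the objective gaps at the old and new centers. By (2) we have $x_1+B_{11}<0$, so the gap decreases. Also $\rho^m\det B\ge\mathrm{Vol}(C^-)/\mathrm{Vol}(\mathbb B)$.

Suppose first that $C^-=\{z\in C:z_1<0\}$. Then (2) gives

$$\gamma'\le\rho B_{11}\le-\rho x_1=\rho(\gamma-\gamma'),$$

so the gap shrinks by a factor of at least $1+1/\rho$. Since $C^-$ contains half of $\mathbb B$, we have $\det B\ge\rho^{-m}/2$.

Otherwise the closure of $C^-$ contains a point of norm $R$ and the ball $\mathbb B(-e_1/2,1/2)$. It therefore contains a cone of height $R/2$ over an $(m-1)$-dimensional ball of radius $1/2$. This cone has volume at least $R\,\mathrm{Vol}(\mathbb B)/(m2^{m+1})$, so $\det B\ge2$.

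Let $t_1$ and $t_2$ count the steps of the two kinds. Since $\varphi(\mathbb B)\subseteq C\subseteq\mathbb B(0,2^K)$, the product of the determinants is at most $2^{Km}$. Hence $t_2\le Km+t_1(1+m\log_2\rho)$. If $t_1<2\rho K$, this gives $t<64m^4K$. Thus $t_1\ge2\rho K$, and the initial gap, which is at most $2^K$, shrinks by a factor of at least $4^K$. ■

A *query* is a rational point $z$ of length at most $p$ with $\|z\|\le2^p$. A *valid answer* is either a point of $C\cap\mathbb B(z,2^{-p})$ or the correct assertion that $\mathbb B(z,2^{-p})\not\subseteq C$.

**Lemma 2** *There is an integer $p=m^{\mathcal O(1)}$, $p\ge m+8$, such that a $p$-short rescaling step for any centered convex set can be computed deterministically from valid answers to $m^{\mathcal O(1)}$ queries, in time polynomial in $m$ and the length of the answers.*

**Proof:** We use the following result of Grötschel, Lovász, and Schrijver [13, Theorems 4.3.2, 4.4.4, and 4.6.1]. Let a convex body $S\subseteq\mathbb R^m$ be given by a ball inside it, a ball containing it, and an oracle that for rational $z$ and $\delta>0$ asserts either $\mathrm{dist}(z,S)\le\delta$ or $\mathbb B(z,\delta)\not\subseteq S$. Then a deterministic oracle-polynomial algorithm finds an ellipsoid in $S$ whose dilation by $(m+1)\sqrt m\le2m^2$ about its center contains $S$.

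Apply this to the closure $S$ of $C^-$, with the balls $\mathbb B(-e_1/2,1/2)$ and $\mathbb B(0,R)$. The input has size $m^{\mathcal O(1)}$. So, for a suitable $p$, every oracle call has $\delta>2^{-p}$ and its point $z$ is a query. If the answer to this query is a point of $C^-$, make the first assertion. Otherwise $\mathbb B(z,2^{-p})\not\subseteq C^-$, and the second assertion is correct.

Write the ellipsoid as $y+L\mathbb B$, where $L$ is a lower triangular Cholesky factor. Then $\|y\|,\|L\|\le R$ and $\|L^{-1}\|\le4m^2$. Round $y$ and $L/2$ to a dyadic vector $x$ and a dyadic lower triangular matrix $B$ with

$$\|L^{-1}(x-y)\|\le\tfrac18,\qquad \|L^{-1}B-\tfrac12I\|\le\tfrac18 .$$

The map $\psi(z)=x+Bz$ satisfies $\psi(\mathbb B)\subseteq y+\frac34L\mathbb B\subseteq C^-$ and $\psi(\rho\mathbb B)\supseteq y+2m^2L\mathbb B\supseteq C^-$. It is $p$-short after enlarging $p$. ■

**Lemma 3** *There is an integer $\lambda=n^{\mathcal O(1)}$, $\lambda\ge7D$, such that a description of precision $\lambda p$ and length $\ell$ yields a valid answer to any query in time $\mathcal O^*(\ell)$.*

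**Proof:** We move the query $z$ slightly so that no polynomial is close to zero. Put

$$\delta:=\frac{2^{-p}}{mND},\qquad \beta:=\frac{\delta^D}{(D+1)2^{(p+2)D}}.$$

By Lagrange interpolation, a nonzero univariate polynomial $\pi$ of degree at most $D$ satisfies $|\pi(s)|<\beta\|\pi\|$ for at most $D$ of the values $s=z_1+j\delta$, $0\le j\le ND$.

View $\hat f_i$ as a polynomial in the last $m-1$ variables. One of its coefficients is a univariate polynomial of norm $\|\hat f_i\|$. Hence one of these $ND+1$ values satisfies $\|\hat f_i(s,\cdot)\|\ge\beta\|\hat f_i\|$ for all $i$, and we find it by trial. Fix it, and repeat with the other coordinates.

This gives $z'\in\mathbb B(z,2^{-p})$ with $|\hat f_i(z')|\ge\beta^m/2$ for all $i$. On the other hand,

$$\bigl|\hat f_i(z')-f_i(z')/\|f_i\|\bigr|\le2^{-\lambda p}(m+1)^D2^{(p+1)D},$$

which is less than $\beta^m/2$ for a suitable $\lambda$. So we know the signs of all $f_i(z')$ and can decide whether $z'\in C$. Either outcome gives a valid answer. ■

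**Lemma 4** *Let $b\ge p$. Let $\mathcal D$ be a description of $C$ of precision $2\lambda b$ and length $\ell$, and let $\varphi$ be $b$-short. In time $\mathcal O^*(\ell+b)$ one can compute a description $\mathrm{ZOOM}(\mathcal D,\varphi,b)$ of $\varphi^{-1}(C)$ of precision $\lambda b$ and length $\mathcal O^*(b)$.*

**Proof:** Expanding monomials gives $\|f\circ\varphi\|\le(m+1)^{2D}2^{Db}\|f\|\le2^{3Db}\|f\|$ for every $f$ of degree at most $D$. The same bound holds for $\varphi^{-1}$. Hence, after both are scaled to norm one, $\hat f_i\circ\varphi$ and $f_i\circ\varphi$ differ by at most $2^{1+6Db-2\lambda b}\le2^{-\lambda b-1}$. Compute the former exactly and round its coefficients to multiples of $2^{-\lambda b-1}$. ■

**Proof of Theorem 1:** Add a new first variable $\xi$ with $\langle c,x\rangle<\xi<M$, where $M=2^{\mathcal O^*(k)}$ is large, and take $\xi$ as the objective. Move the origin to $(M/2,x^0)$ and dilate by $2^k$. The new set is centered and lies in $\mathbb B(0,2^K)$ for some $K=\mathcal O^*(k)$ with $K\ge k$. Let $t_0$ be the least power of two that is at least $64m^4K$, and call RESCALE with the exact normalized polynomials and $t=t_0$.

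By induction on $t$, Lemmas 2–4 show that every call returns a $pt$-short $t$-step rescaling of the exact set that its input describes. Lemma 1 then gives the required point.

A call with parameter $t$ receives a description of length $\mathcal O^*(t)$, so it spends time $\mathcal O^*(t)$ outside its recursive calls. There are $t_0/t$ such calls and $1+\log_2t_0$ values of $t$. The total time is $\mathcal O^*(t_0)=\mathcal O^*(k)$. ■

## 3 General case

The recursion uses descriptions only through Lemmas 3 and 4. We now give conditions under which both lemmas hold for constraints that need not be algebraic. Let

$$\Omega:=\{x:F_0(x)\succ0\},\qquad C:=\{x\in\Omega:F_i(x)\succ0,\ i=1,\dots,N\}. \tag{3}$$

Here the $F_i$ take symmetric matrix values, $F_0$ is affine, and each $F_i$ is concave on $\Omega$ in the semidefinite order. For $U\subseteq\mathbb R^m$ and $a\ge1$, put

$$U[a]:=\{z:\|z\|\le2^a,\ \mathbb B(z,2^{-a})\subseteq U\}.$$

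A *model* is a list of rationals that specifies a symmetric matrix function $H$ on a set $\operatorname{dom}H$. It carries an integer label $d\ge0$, its *depth*. Models need not be concave.

A family of models is *compressible* if each of the following operations takes time $\mathcal O^*(\ell+a)$ on inputs of length $\ell$.

- **Substitution.** Given a model $H$, an affine map $\varphi$, a matrix $G$, and an affine function $T$, produce a model of the same depth for $G^{\mathrm T}(H\circ\varphi)G+T$, with domain $\varphi^{-1}(\operatorname{dom}H)$.
- **Evaluation.** Given $z\in\operatorname{dom}H$, compute $H(z)$ to within $2^{-a}$.
- **Compression.** Given a model $H$ of depth $d$ that is defined and satisfies $\|H\|\le17$ on $\frac12\mathbb B$, produce a model of depth $d+1$ and length $\mathcal O^*(a)$ that is defined and within $2^{-a}$ of $H$ on $(\operatorname{dom}H)[a]$.

The length of the compressed model must not depend on $\ell$.

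Polynomials give the first example. A polynomial $\pi$ of degree at most $D$ is determined by its values on the grid $\mathcal Z:=\{\alpha/(2D):\alpha\in\mathbb N^m,\ \sum_j\alpha_j\le D\}\subseteq\frac12\mathbb B$. The interpolation matrix is rational and of polynomial size, so

$$\|\pi\|\le2^{n^{\mathcal O(1)}}\max_{z\in\mathcal Z}|\pi(z)|. \tag{4}$$

Hence, for each $D'\le D$, the symmetric matrices of polynomials of degree at most $D'$ form a compressible family, in which compression is rounding of the coefficients.

**Assumption 2**

(i) $C$ has the form (3). The functions $F_1,\dots,F_N$ are models of depth zero from a fixed finite list of compressible families. They are defined and concave on $\Omega$, and have norm at most $2^k$ there.

(ii) $\Omega\subseteq\mathbb B(0,2^k)$, and some point $x^\circ$, which need not be known, satisfies $F_i(x^\circ)\succeq2^{-k}I$ for $i=0,\dots,N$.

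(iii) The data $c,F_0,\dots,F_N$ have length at most $k$.

**Theorem 2** *Under Assumption 2, a rational point $x\in C$ whose value is within $2^{-k}$ of the infimum (1) can be computed deterministically in time $\mathcal O^*(k)$.*

Call the system (3) *normalized* if $\mathbb B\subseteq C$ and $\frac12I\preceq F_i(0)\preceq8I$ for all $i$. For such a system, concavity gives

$$0\prec F_i(z)\preceq2F_i(0)-F_i(-z)\preceq16I\qquad(z\in\mathbb B), \tag{5}$$

$$F_i(z)\succeq2^{-2b-2}I\qquad(z\in C[b]). \tag{6}$$

To see (6), write $z$ as a convex combination of $(1+4^{-b})z\in C$ and the origin. The origin has weight at least $4^{-b}/2$.

In this section, a *description of $C$ of precision $a$* is a list of models $\hat F_0,\dots,\hat F_N$, with $\hat F_0$ affine, that has the following property: for some normalized system (3) defining $C$, each $\hat F_i$ is defined and within $2^{-a}$ of $F_i$ on $\Omega[a]$. The next two lemmas replace Lemmas 3 and 4, with $\lambda=4$.

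**Lemma 5** *A description of precision $4p$ and length $\ell$ yields a valid answer to any query in time $\mathcal O^*(\ell)$.*

**Proof:** For $i=0,1,\dots,N$ in turn, compute a symmetric matrix $V_i$ within $2^{-4p}$ of $\hat F_i(z)$, and test whether $V_i\succeq2^{-2p-3}I$. At the first failure, assert $\mathbb B(z,2^{-p})\not\subseteq C$. If all tests pass, return $z$.

The affine function $\hat F_0-F_0$ has norm at most $2^{-4p}$ on $\frac12\mathbb B$. Hence $\|V_0-F_0(z)\|\le2^{2-3p}\le2^{-2p-4}$. If the first test passes, then $F_0(z)\succeq2^{-2p-4}I$. The function $F_0$ is $8$-Lipschitz, because $F_0\succ0$ on $\mathbb B$ and $F_0(0)\preceq8I$. It follows that $z\in\Omega[4p]$. The remaining evaluations are therefore legitimate, and $\|V_i-F_i(z)\|\le2^{-2p-4}$.

So if all tests pass, then $z\in C$. If $\mathbb B(z,2^{-p})\subseteq C$, then all tests pass by (6). ■

We will use the following normalization twice. Given a rational matrix $V\succ0$ of length $\ell$, an $LDL^{\mathrm T}$ factorization followed by scaling with powers of two gives, in time $\mathcal O^*(\ell)$, a rational matrix $G$ with

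$$I\preceq G^{\mathrm T}VG\preceq4I. \tag{7}$$

**Lemma 6** *Let $b\ge p$. Let $\mathcal D$ be a description of $C$ of precision $8b$ and length $\ell$, and let $\varphi$ be $b$-short with $\varphi(\mathbb B)\subseteq C$. In time $\mathcal O^*(\ell+b)$ one can compute a description of $\varphi^{-1}(C)$ of precision $4b$ and length $\mathcal O^*(b)$. The depth increases by one.*

**Proof:** The point $x:=\varphi(0)$ lies in $C[b]$, so $F_i(x)\succeq2^{-2b-2}I$ by (6). Compute $V_i$ within $2^{-8b}$ of $\hat F_i(x)$. Then $\frac12F_i(x)\preceq V_i\preceq\frac32F_i(x)$. Choose $G_i$ for $V_i$ as in (7). The functions

$$F_i':=G_i^{\mathrm T}(F_i\circ\varphi)G_i$$

form a normalized system for $\varphi^{-1}(C)$, with $\Omega'=\varphi^{-1}(\Omega)$. Moreover $\|G_i\|^2\le2^{2b+5}$.

The map $\varphi$ sends $\Omega'[5b]$ into $\Omega[8b]$. Hence the model $H_i:=G_i^{\mathrm T}(\hat F_i\circ\varphi)G_i$ is defined on $\Omega'[5b]$ and is within $2^{2b+5-8b}\le2^{-5b}$ of $F_i'$ there. By (5), $\|H_i\|\le17$ on $\frac12\mathbb B$.

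Compress $H_i$ with $a=5b$, using the family of affine functions when $i=0$. Since $\Omega'[4b]\subseteq(\operatorname{dom}H_i)[5b]$, the result is defined and within $2^{1-5b}\le2^{-4b}$ of $F_i'$ on $\Omega'[4b]$. ■

**Proof of Theorem 2:** Suppose first that we know a point $x^0$ of length $\mathcal O^*(k)$ with $F_i(x^0)\succeq2^{-\mathcal O^*(k)}I$ for all $i$. Make the objective a new first variable, as in the proof of Theorem 1. Since $F_0$ is affine, $\Omega$ contains a ball of radius $2^{-\mathcal O^*(k)}$ around the starting point, and $F_i\succeq-2^kI$ on this ball. By concavity, $C$ contains a concentric ball of known radius $2^{-\mathcal O^*(k)}$.

Map this ball to $\mathbb B$, and normalize the system by evaluation and (7). The resulting exact models form a description of every precision. The rest of the proof of Theorem 1 now applies, with Lemmas 5 and 6 in place of Lemmas 3 and 4.

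To find $x^0$, use this procedure twice. Take $K=\mathcal O^*(k)$ with $K\ge k$ and $\|F_0(0)\|\le2^K$. First minimize $\xi$ subject to

$$F_0(x)+\xi I\succ0,\qquad\|x\|_\infty<2^{k+1},\qquad|\xi|<2^{K+2},$$

starting from $(\xi,x)=(2^{K+1},0)$. The infimum is at most $-2^{-k}$, so we obtain $x'$ with $F_0(x')\succeq2^{-k-1}I$. Then minimize $\xi$ subject to

$$F_0(x)\succ0,\qquad|\xi|<2^{K+2},\qquad F_i(x)+\xi I\succ0\quad(0\le i\le N),$$

starting from $(2^{K+1},x')$. This gives $x^0$ with $F_i(x^0)\succeq2^{-k-1}I$ for all $i$. ■

## 4 Smooth constraints

Consider scalar constraints $T(x)-f(u(x))>0$, where $T$ and $u:\mathbb R^m\to\mathbb R^r$ are affine, $r\le n$, and $u(\Omega)$ lies in a convex set $X$. No formula for $f$ is needed.

**Assumption 3** For a known integer $1\le\kappa\le2^n$:

(i) $X\subseteq\mathbb B(0,\kappa)$, and $f$ is convex and of class $C^{D+1}$ on a neighborhood of $X+\mathbb B(0,2)$.

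(ii) For all $u\in X+\mathbb B(0,2)$ and all unit vectors $v$, the directional derivatives satisfy

$$\max_{0\le j\le D+1}|\partial_v^jf(u)|\le\kappa,\qquad\max_{2\le j\le D}|\partial_v^jf(u)|\ge\frac1\kappa. \tag{8}$$

(iii) The value of $f$ at a point of length $b$ can be computed to within $2^{-b}$ in time $\mathcal O^*(b)$.

The second inequality in (8) is the *finite type* condition of harmonic analysis [5]. For $D=2$ it is strong convexity. If $f$ is strictly convex and real analytic near a compact convex set, then (i) and (ii) hold for some $D$ and $\kappa$ after a dilation of the variable. Indeed, at each point and in each direction some derivative of order at least two is nonzero, and compactness makes this uniform.

A *smooth model* of depth $d$ is either a polynomial of degree at most $D$ or a function

$$H(z)=T(z)-w\,f(u_0+Az),\qquad w\ge0,$$

with $T$ affine and with domain $\{z:\mathrm{dist}(u_0+Az,X)\le1-2^{-d}\}$.

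**Theorem 3** *Under Assumption 3, the smooth models form a compressible family. Hence Theorem 2 applies to constraints of the form $T(x)-f(u(x))>0$.*

**Proof:** Substitution and evaluation are immediate, and polynomials were treated in Section 3. It remains to compress a model $H$ of the second form. The idea is that either $A$ is so small that $H$ is nearly a polynomial, or $w$ is small enough for rounding to be safe.

Let $h$ be the largest norm of a column of $A$. Suppose $h>0$, and write this column as $Ae_j=hv$. By convexity,

$$\chi(t):=f(u_0+tv)-f(u_0)-t\,\partial_vf(u_0)\ge0.$$

For $|t|\le h/2$ we therefore have

$$w\chi(t)\le w(\chi(t)+\chi(-t))=2H(0)-H(te_j/h)-H(-te_j/h)\le68.$$

By (8), Taylor's theorem, and the equivalence of norms on univariate polynomials of degree at most $D$, there is a constant $\gamma\in(0,1]$ such that

$$\max_{|t|\le\sigma}\chi(t)\ge\gamma\sigma^D/\kappa-\kappa\sigma^{D+1}\qquad\text{for }\sigma\le\min\{1,h/2\}.$$

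Taking $\sigma:=\min\{h/2,\gamma/(2\kappa^2)\}$ gives

$$w\sigma^D\le136\kappa/\gamma. \tag{9}$$

This also holds when $h=0$. Let $b=\mathcal O^*(a)$ be large, and in particular let $2^{-b}\le\gamma/\kappa^2$ and $\sqrt m\,2^{a-b}\le1$.

*Case 1: $h<2^{-b}$.* Here $\sigma=h/2$, so $wh^D=\mathcal O(\kappa)$ by (9). On $\mathbb B(0,2^a)$, the expression for $H$ differs from its Taylor polynomial of degree $D$ at the origin by at most

$$w\kappa(\sqrt m\,h2^a)^{D+1}=\mathcal O\bigl(\kappa^2(\sqrt m\,2^a)^{D+1}2^{-b}\bigr).$$

Evaluate $H$ on the grid $\mathcal Z$, round the values to $b$ fractional bits, and interpolate. The values are bounded, so the interpolant has length $\mathcal O^*(b)$. By (4), it is within $2^{\mathcal O^*(a)-b}$ of $H$ on $\mathbb B(0,2^a)$, where the term $\mathcal O^*(a)$ does not depend on $b$. We choose $b$ so that this error is at most $2^{-a}$.

*Case 2: $h\ge2^{-b}$.* Here $\sigma\ge2^{-b-1}$, so $w\le2^{\mathcal O^*(a)}$ by (9). On $\frac12\mathbb B$ we have $|T|\le17+w\kappa$ and $\|u_0+Az\|\le\kappa+1$. Thus all coefficients of the model are at most $2^{\mathcal O^*(a)}$ in absolute value. The function $f$ is $\kappa$-Lipschitz. So rounding the coefficients to sufficiently many bits, still $\mathcal O^*(a)$, changes $u_0+Az$ by at most $2^{-d-1}$ and $H(z)$ by at most $2^{-a}$ on $(\operatorname{dom}H)[a]$. The rounded model of depth $d+1$ is defined on this set. ■

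The type condition cannot be dropped. The following argument is the resisting oracle of Nemirovsky and Yudin [19], with the lengths of the queries counted.

**Proposition 1** *For each $D$ there is a constant $\kappa$ with the following property. Suppose a deterministic algorithm minimizes, to within $2^{-k}$, every smooth convex function on $[-1,1]$ whose derivatives of orders $0,\dots,D+1$ are bounded by $\kappa$. Suppose it accesses the function through values and derivatives at points written in binary. Then it writes $\Omega(k^2)$ bits on some input.*

**Proof:** Put $\epsilon:=8^{-D}$ and $U_\sigma:=[\frac\sigma4-\frac18,\frac\sigma4+\frac18]$ for $\sigma=\pm1$. Fix a smooth nondecreasing function $\omega_\sigma$ on $[-1,1]\setminus U_\sigma$ with integral zero that equals $-1,-\epsilon,\epsilon,1$ near the four endpoints, from left to right. Let $\zeta_\emptyset$ be smooth, odd, nondecreasing, and equal to $\pm1$ near $\pm1$. Define $\zeta_{\sigma_1\dots\sigma_J}(x)$ recursively as $\omega_{\sigma_1}(x)$ outside $U_{\sigma_1}$, and as $\epsilon\,\zeta_{\sigma_2\dots\sigma_J}(8x-2\sigma_1)$ on $U_{\sigma_1}$.

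The function $f(x):=\int_{-1}^x\zeta_{\sigma_1\dots\sigma_J}$ is smooth and convex, and its derivatives up to order $D+1$ are bounded independently of $J$. The signs select nested intervals $I_0\supset\dots\supset I_J$, where $I_j$ has length $2\cdot8^{-j}$. Because the integrals vanish, the restriction of $f$ to the complement of $I_j$ depends only on $\sigma_1,\dots,\sigma_j$. Outside $I_J$ we have $f-\min f=\Omega((\epsilon/8)^J)$. So for a suitable $J=\Theta(k)$, the output must lie in $I_J$.

Treat the output as a last query. Whenever a query falls in the current interval $I_j$ with $j<J$, fix the next sign so that the query lies outside $I_{j+1}$. A correct algorithm must then query a point of $I_j\setminus I_{j+1}$ for every $j<J$. For $j\ge J/2$ and $J\geq 3$, these points are distinct and lie in an interval of length less than $2^{-J}$. All but one of them have more than $J$ fractional bits. ■

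## 5 Entropy and power constraints

For $P,Q\succ0$, and for $g(t)=\log t$ or $g(t)=t^\theta$ with rational $\theta\in(0,1)$, put

$$\mathcal P_g(P,Q):=P^{1/2}\,g(P^{-1/2}QP^{-1/2})\,P^{1/2}.$$

The case $\theta=1/2$ is the geometric mean $P\#Q$. We use the following standard facts [3, 11, 17]. The function $\mathcal P_g$ is jointly concave and commutes with invertible congruences. It is nondecreasing in $Q$, and for powers also in $P$. The matrix $P\#Q$ is the largest symmetric $Z$ with $\begin{bmatrix}P&Z\\Z&Q\end{bmatrix}\succeq0$.

Consider constraints

$$F_i(x)=T(x)+\mathcal P_g(P(x),Q(x))\succ0, \tag{10}$$

where $T$ is affine and $P,Q$ are diagonal blocks of $F_0$. In the scalar case these describe the exponential and power cones. With $v=\mathrm{vec}(I)$, the quantum relative entropy is

$$\operatorname{tr}X(\log X-\log Y)=-v^{\mathrm T}\mathcal P_{\log}(X\otimes I,I\otimes Y)\,v.$$

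Its epigraph is therefore described by (10), an auxiliary matrix variable, and one linear inequality [11]. Section 4 does not cover these functions, since they are linear along rays and singular at the boundary.

**Theorem 4** *Theorem 2 remains true if any number of the $F_i$, instead of being bounded models, have the form (10) with data of length at most $k$.*

The proof has two parts. We construct a compressible family that contains (10) when $P$ and $Q$ are close to each other. We then reduce to this case with $\mathcal O(\log(nk))$ geometric means. The integral representation and the use of repeated means follow [9, 11]. In contrast to [11], we never discretize the integral.

For $\theta\in[0,1)$, define a measure on $[0,1]$ by

$$d\mu_\theta(s):=\frac{\sin\pi\theta}{\pi\theta(1-\theta)}\,s^{1-\theta}(1-s)^\theta\,ds,$$

where the constant is $1$ at $\theta=0$. The density lies between $s(1-s)$ and $2$. Its derivative in $\theta$ is $\mathcal O(1+|\log s|+|\log(1-s)|)$, so $\mu_\theta$ is Lipschitz in $\theta$ in total variation. With $h_\theta(y):=\int(1+sy)^{-1}d\mu_\theta(s)$, we have

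$$\log(1+y)=y-y^2h_0(y),\qquad(1+y)^\theta=1+\theta y-\theta(1-\theta)y^2h_\theta(y). \tag{11}$$

The second identity follows from $t^\theta=\frac{\sin\pi\theta}\pi\int_0^\infty\frac{t\,u^{\theta-1}}{t+u}\,du$ by the substitution $s=1/(1+u)$.

Call a polynomial *admissible* if it equals $\prod_j(1+\alpha_js)$ for real numbers $\alpha_j\in[-\frac14,\frac14]$. An *integral model* of depth $d$ is a function

$$H(z)=T(z)-\int Y(s,z)^{\mathrm T}M(s,z)^{-1}Y(s,z)\,\frac{d\mu_\theta(s)}{q(s)^2},\qquad M(s,z):=P(z)+s\Delta(z). \tag{12}$$

Here $T,P,\Delta$ are symmetric and affine in $z$. The matrix $Y$ is affine in $z$ and polynomial of degree at most $nd$ in $s$. The polynomial $q$ is admissible of degree at most $nd$. The domain is

$$\{z:P(z)\succ0,\ \ \eta_dP(z)\pm\Delta(z)\succeq0\},\qquad\eta_d:=\tfrac14-2^{-d-3}.$$

**Lemma 7** *Let $r$ and $q$ be rational polynomials of degree $\mathcal O(n(d+1))$, with $q$ admissible. If $r,q,\theta$ have length at most $\ell$, then $\int(r/q)\,d\mu_\theta$ can be computed to within $2^{-a}$ in time $\mathcal O^*(\ell+a)$.*

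**Proof:** Write $q=\prod_{j=1}^\nu(1+\alpha_js)$ with $\nu>\deg r$, allowing $\alpha_j=0$. The numbers $-\alpha_j$ are the roots of the monic polynomial $s^\nu q(1/s)$. They can be approximated to $b$ bits, with multiplicities, in time $\mathcal O^*(\ell+b)$ [21].

Perturb the approximations to distinct nonzero real dyadic numbers $\tilde\alpha_j$ of length $\mathcal O^*(b)$ with $|\tilde\alpha_j-\alpha_j|\le2^{1-b}$. For a suitable $b=\mathcal O^*(\ell+a)$, this changes the integral by at most $2^{-a-1}$. By partial fractions, the new integral equals

$$\sum_j\frac{r(-1/\tilde\alpha_j)}{\prod_{l\ne j}(1-\tilde\alpha_l/\tilde\alpha_j)}\;h_\theta(\tilde\alpha_j).$$

The coefficients are rationals of length $\mathcal O^*(\ell+a)$. By (11), it suffices to evaluate logarithms and exponentials to $\mathcal O^*(\ell+a)$ bits, which takes nearly linear time [4]. ■

**Lemma 8** *The integral models form a compressible family.*

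**Proof:** Substitution is immediate. For $z\in\operatorname{dom}H$, the polynomial $q_z(s):=\det M(s,z)/\det P(z)$ is admissible, and $q_zM(\cdot,z)^{-1}$ is a polynomial matrix. So Lemma 7 gives evaluation.

For compression, suppose that $H$ is defined and $\|H\|\le17$ on $\frac12\mathbb B$. We first rewrite (12), without changing the function, so that all coefficients are bounded.

*Step 1: Normalize $M$.* Choose $G$ for $P(0)$ as in (7). Replace $M$ by $G^{\mathrm T}MG$ and $Y$ by $G^{\mathrm T}Y$. Now $I\preceq P(0)\preceq4I$. On $\frac12\mathbb B$ we have $0\prec P(z)\preceq2P(0)\preceq8I$, and hence $\|\Delta(z)\|\le2$ and $M\preceq10I$. In particular, the coefficients of $P$ and $\Delta$ are bounded by a constant.

*Step 2: Move the tangent at the origin out of the integral.* Put $W(s):=M(s,0)^{-1}Y(s,0)$. Completing the square gives

$$Y^{\mathrm T}M^{-1}Y=\bigl(W^{\mathrm T}Y+Y^{\mathrm T}W-W^{\mathrm T}MW\bigr)+(Y-MW)^{\mathrm T}M^{-1}(Y-MW).$$

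The first bracket is affine in $z$. With $q_0$ denoting $q_z$ at $z=0$, define

$$T':=T-\int\bigl(W^{\mathrm T}Y+Y^{\mathrm T}W-W^{\mathrm T}MW\bigr)\frac{d\mu_\theta}{q^2},\qquad Y':=q_0\,(Y-MW),\qquad q':=q\,q_0.$$

Then $Y'$ and $q'$ are polynomial in $s$ of degree at most $n(d+1)$, the polynomial $q'$ is admissible, and $Y'(s,0)=0$. Moreover

$$H=T'-\Psi,\qquad\Psi:=\int Y'^{\mathrm T}M^{-1}Y'\,\frac{d\mu_\theta}{q'^2}\succeq0,\qquad\Psi(0)=0.$$

*Step 3: Bound the coefficients.* We have $T'(0)=H(0)$, and $T'\succeq H\succeq-17I$ on $\frac12\mathbb B$. Since $T'$ is affine, $T'(z)=2T'(0)-T'(-z)\preceq51I$ on this ball. So the coefficients of $T'$ are bounded by a constant, and $\Psi\preceq68I$ on $\frac12\mathbb B$. Using $M\preceq10I$ and $q'^2\le2^{n(d+1)}$, we get

$$\int_0^1\|Y'(s,z)\|_F^2\;s(1-s)\,ds\le680\,n\,2^{n(d+1)}\qquad(z\in\tfrac12\mathbb B).$$

The Gram matrix of $1,s,\dots,s^{n(d+1)}$ for the weight $s(1-s)$ is positive definite, rational, and of encoding size polynomial in $n$ and $d$. Its least eigenvalue is therefore at least $2^{-\mathcal O^*(1)}$. Taking $z=e_j/2$ shows that all coefficients of $Y'$ are at most $2^{\mathcal O^*(1)}$ in absolute value.

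*Step 4: Round.* Compute the coefficients of $T',Y',P,\Delta$ to $b$ fractional bits, using Lemma 7 for $T'$. Do the same for $\theta$ and for the numbers $\alpha_j$ of $q'$, keeping them in $[0,1)$ and $[-\frac14,\frac14]$ respectively. This gives a model of depth $d+1$ and length $\mathcal O^*(b)$, in time $\mathcal O^*(\ell+b)$.

Let $z\in(\operatorname{dom}H)[a]$. Then $(1+4^{-a})z\in\operatorname{dom}H$, so $P(z)\succeq2^{-2a-1}I$ as in the proof of (6). Since $M\succeq\frac34P$, the quantities $\|M^{-1}\|$, $\|Y'\|$, and $1/q'$ are at most $2^{\mathcal O^*(a)}$ at $z$, uniformly in $s$. Rounding changes $T',Y',P,\Delta,q'$ there by at most $2^{\mathcal O^*(a)-b}$, and changes $\mu_\theta$ by $\mathcal O(2^{-b})$ in total variation. Before rounding we also have

$$\eta_{d+1}P(z)\pm\Delta(z)\succeq2^{-d-4}P(z)\succeq2^{-d-2a-5}I.$$

So for a sufficiently large $b=\mathcal O^*(a)$, the point $z$ lies in the domain of the new model, and the value at $z$ changes by at most $2^{-a}$. ■

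**Proof of Theorem 4:** Choose $K=\mathcal O^*(k)$ with $K\ge k$ such that $2^{k+1}\|c\|\le2^K$, and such that $F_0$ and all the functions $T$ in (10) have norm at most $2^K$ on $\Omega$. Put $J:=\lceil\log_2(100K)\rceil$.

*The lifted program.* For each constraint (10), introduce symmetric matrix variables $Z_1,\dots,Z_J$. Start from $(P_0,Q_0,g_0):=(P,Q,g)$ and define

$$(P_j,Q_j,g_j):=\begin{cases}(P_{j-1},Z_j,2g_{j-1})&\text{if }g=\log,\\(P_{j-1},Z_j,t^{2\vartheta})&\text{if }g_{j-1}=t^\vartheta,\ \vartheta<\frac12,\\(Z_j,Q_{j-1},t^{2\vartheta-1})&\text{if }g_{j-1}=t^\vartheta,\ \vartheta\ge\frac12.\end{cases}$$

Put $\Delta:=Q_J-P_J$. Add to $F_0$ the blocks

$$Z_j\succ0,\qquad\begin{bmatrix}P_{j-1}&Z_j\\Z_j&Q_{j-1}\end{bmatrix}\succ0\quad(1\le j\le J),\qquad\tfrac18P_J\pm\Delta\succ0, \tag{13}$$

and replace (10) by $T+\mathcal P_{g_J}(P_J,Q_J)\succ0$.

By (11), the new constraint is an affine function minus a nonnegative rational multiple of

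$$\int\Delta(P_J+s\Delta)^{-1}\Delta\,d\mu_\vartheta(s),$$

where $\vartheta$ is the exponent of $g_J$, or zero for the logarithm. So it is either affine or, after division by that multiple, an integral model of depth zero. On the lifted domain it is defined, concave, and of norm $2^{\mathcal O(K)}$. The blocks (13) also force $\|Z_j\|\le2^K$.

*Lifted feasible points project into $C$.* If $Z_j=P_{j-1}\#Q_{j-1}$, then $\mathcal P_{g_j}(P_j,Q_j)=\mathcal P_{g_{j-1}}(P_{j-1},Q_{j-1})$. This is checked by diagonalizing $P_{j-1}$ and $Q_{j-1}$ with a common congruence. In general (13) gives $Z_j\preceq P_{j-1}\#Q_{j-1}$. By monotonicity, $\mathcal P_{g_J}(P_J,Q_J)\preceq\mathcal P_g(P,Q)$, so (10) holds.

*Nearly optimal points lift with a margin.* Put $\xi:=2^{-k-K-1}$ and $C':=(1-\xi)C+\xi x^\circ$. The infimum over $C'$ exceeds (1) by at most $2^{-k-1}$. By concavity, $F_i\succeq2^{-4K}I$ on $C'$ for all $i$.

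Given $x\in C'$, set $Z_j:=(1-\epsilon)\,P_{j-1}\#Q_{j-1}$ with $\epsilon:=2^{-6K-J-10}$. All $P_j$ and $Q_j$ then have eigenvalues in $[2^{-4K-1},2^K]$. So the first two kinds of blocks in (13) hold with margin $\epsilon2^{-4K-1}$.

The numbers $\Lambda_j:=\|\log(P_j^{-1/2}Q_jP_j^{-1/2})\|$ satisfy $\Lambda_0\le5K$ and $\Lambda_j\le\Lambda_{j-1}/2+2\epsilon$. Hence $\Lambda_J\le1/10$, which gives $\frac18P_J\pm\Delta\succeq\frac1{64}P_J$.

Finally, step $j$ changes $\mathcal P_{g_j}(P_j,Q_j)$ by $2^j\log(1-\epsilon)P$ for the logarithm, and by a factor in $[1-\epsilon,1]$ for a power. The total change has norm at most $2^{J+K+2}\epsilon\le2^{-4K-1}$. Thus $x$ lifts to a point at which every constraint holds with margin $2^{-\mathcal O(K)}$.

The lifted program therefore satisfies Assumption 2 with precision $\mathcal O^*(k)$ and dimensions $n^{\mathcal O(1)}\log k$. Its infimum exceeds (1) by at most $2^{-k-1}$. Solve it to within $2^{-k-1}$ by Theorem 2 and discard the variables $Z_j$. ■

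## References

[1] A. Belloni, R. Freund, and S. Vempala. An efficient rescaled perceptron algorithm for conic systems. *Math. Oper. Res.*, 34:621–641, 2009.

[2] U. Betke. Relaxation, new combinatorial and polynomial algorithms for the linear feasibility problem. *Discrete Comput. Geom.*, 32:317–338, 2004.

[3] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[4] R. P. Brent. Fast multiple-precision evaluation of elementary functions. *J. ACM*, 23:242–251, 1976.

[5] J. Bruna, A. Nagel, and S. Wainger. Convex hypersurfaces and Fourier transforms. *Ann. of Math.*, 127:333–365, 1988.

[6] D. Dadush, L. A. Végh, and G. Zambelli. Rescaling algorithms for conic feasibility. *Math. Oper. Res.*, 45:732–754, 2020.

[7] E. de Klerk and F. Vallentin. On the Turing model complexity of interior point methods for semidefinite programming. *SIAM J. Optim.*, 26:1944–1961, 2016.

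[8] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.*, 114:101–114, 2008.

[9] H. Fawzi and J. Saunderson. Lieb's concavity theorem, matrix geometric means, and semidefinite optimization. *Linear Algebra Appl.*, 513:240–263, 2017.

[10] H. Fawzi and J. Saunderson. Optimal self-concordant barriers for quantum relative entropies. *SIAM J. Optim.*, 33:2858–2884, 2023.

[11] H. Fawzi, J. Saunderson, and P. A. Parrilo. Semidefinite approximations of the matrix logarithm. *Found. Comput. Math.*, 19:259–296, 2019.

[12] M. Ghadiri, R. Peng, and S. Vempala. The bit complexity of efficient continuous optimization. In *FOCS*, 2023. arXiv:2304.02124.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] P. Huard. Resolution of mathematical programming with nonlinear constraints by the method of centres. In J. Abadie, editor, *Nonlinear Programming*. North-Holland, 1967.

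[15] H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. In *STOC*, 2020. arXiv:2004.04250.

[16] D. E. Knuth. The analysis of algorithms. In *Actes du Congrès International des Mathématiciens (Nice, 1970)*, volume 3, pages 269–274, 1971.

[17] F. Kubo and T. Ando. Means of positive linear operators. *Math. Ann.*, 246:205–224, 1980.

[18] D. H. Lehmer. Euclid's algorithm for large numbers. *Amer. Math. Monthly*, 45:227–233, 1938.

[19] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] A. Novocin, D. Stehlé, and G. Villard. An LLL-reduction algorithm with quasi-linear time complexity. In *STOC*, pages 403–412, 2011.

[21] V. Y. Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. *J. Symbolic Comput.*, 33:701–733, 2002.

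[22] J. Peña and N. Soheili. A deterministic rescaled perceptron algorithm. *Math. Program.*, 155:497–510, 2016.

[23] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2:26–44, 2018.

[24] A. Schönhage. Schnelle Berechnung von Kettenbruchentwicklungen. *Acta Inform.*, 1:139–144, 1971.

[25] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. Preprint, arXiv:2612.15390, 2026.
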